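# On the Number of Bits Needed for the Equivalence between Node Embeddings and Structural Graph Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Srinivasan and Ribeiro proved that most-expressive structural representations of node sets are averages over a random node embedding. Their embedding needs at least $\log_2 n$ bits per node on an $n$-node graph. This work determines how many bits are necessary. For node sets of all sizes, one bit suffices, and the function being averaged can be a product. For ordered tuples, which their theorem does not cover, the optimal number of bits is $\log_2\log_2 n+O(1)$. Tuples of length $k\le\log_2 n-2$ require exactly $k+1$ symbols. The upper bound rests on a local-to-global principle for graph automorphisms. The same principle shows that a graph whose automorphisms induce exactly the alternating group on $m$ of its nodes has $2^{\Omega(m)}$ nodes, answering an open question on representing permutation groups by graphs.

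## 1 Introduction

Positional node embeddings and structural graph representations were long studied as separate subjects. Srinivasan & Ribeiro (2020) connected them. Their Theorem 2 produces a random node embedding $Z$, with a permutation-equivariant distribution, such that averaging a function of $(Z_v)_{v\in S}$ gives a most-expressive representation of any node set $S$. This embedding assigns $n$ distinct identifiers and then evaluates a most-expressive representation on the result, so each node stores at least $\log_2 n$ bits. Later constructions keep unique identifiers, use high-dimensional embeddings, or relabel the graph for every query (Section 5). *How many bits per node does the equivalence need?*

A small example shows that the answer depends on the task. Take three species that prey on one another in a directed cycle $1\to2\to3\to1$, and give each a random bit. By symmetry $Z_1$ and $Z_2$ have the same mean, which forces $(Z_1,Z_2)$ and $(Z_2,Z_1)$ to have the same distribution. No average over these two bits can tell predator from prey. Similar obstructions exist for longer tuples. For an arbitrary symmetry group on $n$ points, they can force an alphabet of $n$ symbols. *Can the symmetries of a graph force unique identifiers in the same way?*

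*Contributions:* We answer both questions. (a) One bit per node gives most-expressive representations of all node sets of all attributed graphs. (b) An alphabet of at most $\frac{11}{3}\log_2 n+9$ symbols does the same for all ordered tuples. (c) At least $\lfloor\log_2 n\rfloor-1$ symbols are necessary, even for simple graphs, and we find the exact number for tuples of length up to $\log_2 n-2$. (d) For discrete attributes, our embeddings can be sampled in expected polynomial time, with no isomorphism test. Finally, (e) the smallest graph that induces the alternating group on $m$ nodes has $2^{\Theta(m)}$ nodes. Parts (a), (c) and (d) have short proofs. Most of the work goes into (b) and (e).

## 2 Preliminaries

We follow the setting of Srinivasan & Ribeiro (2020), adding ordered tuples and finite alphabets. Logarithms are to base 2, and maps compose from right to left. For a permutation group $H$, the orbit of $x$ is $Hx$ and its stabilizer is $H_x$.

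**Definition 1 (Graph).** A graph $G$ on $V=\{1,\dots,n\}$ assigns a real attribute vector to every node and every ordered pair of nodes. The set of these graphs, for fixed attribute dimensions, is $\Sigma_n$. It includes the *simple* graphs, which are undirected, loopless and unattributed. A permutation $\pi$ of $V$ acts on graphs by relabeling, and on colorings $z$ of $V$ by $(\pi z)_{\pi v}=z_v$. We write $\mathrm{Aut}(G)=\{\pi:\pi G=G\}$.

**Definition 2 (Joint isomorphism).** A *$k$-tuple* is a sequence $a=(a_1,\dots,a_k)$ of distinct nodes, and $z_a=(z_{a_1},\dots,z_{a_k})$. We write $(a,G)\cong(b,G')$ if some $\pi$ satisfies $\pi G=G'$ and $\pi a_i=b_i$ for all $i$. For node sets, $(S,G)\cong(S',G')$ means $\pi G=G'$ and $\pi S=S'$ for some $\pi$.

**Definition 3 (Most-expressive structural representations).** A *structural representation* of $k$-tuples is a Borel map $\Gamma(a,G)\in\mathbb R^d$ that is constant on $\cong$-classes. It is *most-expressive* if
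$$\Gamma(a,G)=\Gamma(b,G')\iff(a,G)\cong(b,G')$$
for all $G,G'\in\Sigma_n$ and all $k$-tuples $a,b$. The definition for nonempty node sets is the same.

**Definition 4 ($q$-ary node embeddings).** A *$q$-ary node embedding* is a random coloring $Z\in\{0,\dots,q-1\}^V$ whose law $p(\cdot\mid G)$ is Borel in $G$ and satisfies $p(\pi z\mid\pi G)=p(z\mid G)$. It is *$k$-expressive* if $\mathbb E[f(Z_a)\mid G]$ is most-expressive on $k$-tuples for some function $f$, called the *decoder*.

By equivariance, every average $\mathbb E[f(Z_a)\mid G]$ is a structural representation, so only separation is at issue. Let $q(n,k)$ be the least $q$ that admits a $k$-expressive embedding. Let $q(n)$ be the least $q$ for which a single embedding is $k$-expressive for all $k\le n$. Throughout,
$$s=\lfloor\tfrac13\log n\rfloor,\qquad q_0=8s+8,\qquad \kappa(n)=q_0+\lfloor\log n\rfloor\le\tfrac{11}{3}\log n+8 .$$

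## 3 A Finite-Alphabet Theory of Node Embeddings and Structural Representations

*Why should few symbols be enough?* A coloring with fewer than $m$ colors cannot distinguish the alternating group on $m$ points from the symmetric group, because two points share a color. We show that in an $n$-node graph this difficulty, and every related one, disappears once $m$ exceeds a constant multiple of $\log n$.

*Roadmap:* We first prove that few colors separate any two non-isomorphic tuples. We then combine all colorings into one node embedding. The proofs are in the Appendix.

### 3.1 On Structural Representations

**Definition 5 (Large actions).** Let $G$ have at most $n$ nodes and let $H=\mathrm{Aut}(G)$. A homomorphism $\varphi:H\to\mathrm{Sym}(\Omega)$ is a *large action* if $|\Omega|>q_0$ and $\varphi(H)\supseteq\mathrm{Alt}(\Omega)$.

Under a large action, each node depends on only a few points of $\Omega$.

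**Lemma 1 (Supports).** *Given a large action, each node $x$ can be assigned a set $T(x)\subseteq\Omega$ with $|T(x)|\le s$ so that the following hold, where $V_D=\{x:T(x)\subseteq D\}$.*

1. *$T(gx)=\varphi(g)T(x)$ for all $g\in H$.*
2. *Every point fixed by $\varphi(H_x)$ lies in $T(x)$.*
3. *If $F\subseteq\Omega$, $|F|\le4s$ and $e,d\in\Omega\setminus F$, then some $g\in H$ fixes $V_F$ pointwise, while $\varphi(g)$ fixes $F$ pointwise and sends $e$ to $d$.*

**Definition 6 (Local isomorphisms).** Let $D\subseteq\Omega$ and let $\alpha:D\to\Omega$ be injective. An *$\alpha$-isomorphism* is an isomorphism $u:V_D\to V_{\alpha(D)}$ of induced attributed subgraphs such that $T(ux)=\alpha(T(x))$ and $ux\in Hx$ for all $x\in V_D$.

**Lemma 2 (Local-to-global principle).** *Given a large action, let $S$ be an $H$-invariant node set, $\sigma\in\mathrm{Sym}(S)$ and $\pi\in\mathrm{Sym}(\Omega)$. Suppose that for every $D\subseteq\Omega$ with $|D|\le4s+2$, some $\pi|_D$-isomorphism agrees with $\sigma$ on $S\cap V_D$. Then $\sigma$ extends to an automorphism of $G$.*

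The local isomorphisms in Lemma 2 need not agree with one another, and the kernel of $\varphi$ is arbitrary. This generality lets us use the lemma inside an induction over all graphs.

**Lemma 3 (Colorings detect automorphisms).** *Let $G$ have at most $n$ nodes, let $S$ be invariant under $H=\mathrm{Aut}(G)$, and let $\sigma\in\mathrm{Sym}(S)$. Call $c:S\to\{1,2,\dots\}$ admissible if $c(x)\le q_0+\log|Hx|$ for all $x\in S$. Suppose that for every admissible $c$, some $g\in H$ satisfies $c\circ g=c\circ\sigma$ on $S$. Then $\sigma$ extends to an automorphism of $G$.*

For a word $y$ of $k$ positive integers, let $G[a\mapsto y]$ be the graph $G$ with $a_i$ colored $y_i$ and all other nodes colored $0$.

**Theorem 1 (Logarithmically many labels separate tuples).** *Let $a,b$ be $k$-tuples of $G,G'\in\Sigma_n$ with $(a,G)\not\cong(b,G')$. Then there is a word $y\in\{1,\dots,\min(k,\kappa(n))\}^k$ such that the colored graphs $G[a\mapsto y]$ and $G'[b\mapsto y]$ are not isomorphic.*

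The next construction shows that the logarithm is needed.

**Lemma 4 (Alternating gadgets).** *For each $m\ge3$ there is a connected simple graph on $2^{m+1}-m-1$ nodes whose automorphism group preserves a set of $m$ nodes and induces exactly the alternating group on it.*

Lemma 2 shows that exponential size is unavoidable here.

**Corollary 1.** *Suppose the automorphism group of an $n$-node graph preserves a set of $m\ge2$ nodes and induces exactly the alternating group on it. Then $n\ge2^{3m/8-3}$.*

### 3.2 On (Positional) Node Embeddings

The coloring in Theorem 1 depends on the tuples being compared, whereas a node embedding is drawn before any query is known. We therefore mix all colorings, using weights that cannot cancel.

**Lemma 5 (Independent weights).** *There is a Borel map $h:\Sigma_n\times\{0,\dots,q-1\}^V\to(0,1]$ whose values at distinct arguments are linearly independent over $\mathbb Q$.*

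**Definition 7 (The embedding $Z^{(q)}$).** Draw a uniform coloring $z\in\{0,\dots,q-1\}^V$ and an independent uniform permutation $\pi$ of $V$. Output $z$ with probability $h(\pi G,\pi z)$, and otherwise output the all-zero coloring.

We can now state the main result.

**Theorem 2 (The equivalence with optimal alphabets).** *For every $q\ge2$, $Z^{(q)}$ is a $q$-ary node embedding, and the following hold.*

*(a) For $Z=Z^{(2)}$, the map*
$$\Gamma^\star(S,G)=\mathbb E\Big[\prod_{v\in S}Z_v\;\Big|\;G\Big]$$
*is most-expressive on all nonempty node sets. Every structural representation of node sets equals $\rho\circ\Gamma^\star$ for a Borel map $\rho$.*

*(b) If $q\ge1+\min(k,\kappa(n))$, then $Z^{(q)}$ is $k$-expressive, with a scalar decoder that depends only on $n$, $k$ and $q$.*

*(c) If $2\le k\le\log n-2$, then some simple $n$-node graph has non-isomorphic $k$-tuples $a,b$ such that $Z_a$ and $Z_b$ have the same law under every node embedding with at most $k$ symbols.*

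*Consequently, for $n\ge16$,*
$$q(n,k)=k+1\quad(1\le k\le\log n-2),\qquad\lfloor\log n\rfloor-1\le q(n)\le\tfrac{11}{3}\log n+9 .$$

Part (a) strengthens the existence assertion in Theorem 2 of Srinivasan & Ribeiro (2020): the embedding is a single bit and the decoder is explicit. Most-expressive representations are unique only up to a measurable recoding, and $\rho$ recovers any prescribed one. Parts (b) and (c) extend the equivalence to ordered tuples and determine its cost, $\log q(n)=\log\log n+O(1)$ bits per node. We neither use nor change the conditional-independence assertion of their theorem.

Definition 7 never evaluates a most-expressive representation, which has an algorithmic consequence.

**Corollary 2.** *For graphs with attributes in a fixed finite set, parts (a) and (b) hold for an embedding that can be sampled exactly in expected time polynomial in $n$ and $\log q$.*

**Remark 1 (Symbols and samples).** The laws in part (c) are equal, so no number of independent samples can make up for a missing symbol, even if the decoder depends on the graph. Parts (a) and (b), like the theorem they strengthen, concern exact expectations. We claim no sample efficiency. In fact, part (a) places at least $2^{\binom n2}/n!$ distinct values in $[0,1]$, so some of them are exponentially close.

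## 4 Results

This section illustrates Theorem 2 with exact calculations. We report no experiments.

### 4.1 Quantitative Results

Table 1 collects the alphabet sizes. For a graph with $10^9$ nodes, unique identifiers take 30 bits. Theorem 2 gives $28\le q(n)\le110$, so 7 bits suffice for ordered tuples of every length and 5 are necessary.

| Query | Srinivasan & Ribeiro's construction | Sufficient | Necessary |
|---|---|---|---|
| All node sets | at least $n$ | $2$ | $2$ |
| Ordered pairs | not covered | $3$ | $3$ |
| $k$-tuples, $2\le k\le\log n-2$ | not covered | $k+1$ | $k+1$ |
| All ordered tuples | not covered | $\frac{11}{3}\log n+9$ | $\lfloor\log n\rfloor-1$ |

*Table 1: Symbols per node for most-expressive representations, $n\ge16$.*

### 4.2 Qualitative Results

*Directed links:* In the three-species cycle, a third symbol removes the obstruction. Let $Z_v=v+U \bmod 3$, with $U$ uniform. Then $Z_v-Z_u\equiv1\pmod 3$ exactly when $u$ preys on $v$.

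*Graphs and general symmetries:* Suppose the law of $Z$ had to be invariant under the alternating group on all $n$ nodes. The proof of Theorem 2(c) shows that $n$ symbols would then be needed to separate the orbits of tuples. The saving from $n$ to $O(\log n)$ comes from the fact that edges involve only two nodes. This is used in the gluing step of Lemma 2.

## 5 Related Work

*Node Embeddings and Structural Representations:* Our starting point is Srinivasan & Ribeiro (2020), who treat order-invariant targets and defer directed links. Averaging over random relabelings, as in Definition 7, is the idea of relational pooling (Murphy et al., 2019). The labeling trick (Zhang et al., 2021) obtains a most-expressive representation of a set by marking it with zero-one labels and running a most-expressive network once per query. Wang et al. (2025) extend it to partially ordered sets. Theorem 2(a) can be read as a query-independent mixture of zero-one labelings. Holographic representations (Bevilacqua et al., 2025) serve tasks of every order from one high-dimensional embedding. Lawrence et al. (2025) represent equivariant distributions through randomized canonicalization. To our knowledge, none of these works determines the alphabet size that the equivalence requires.

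*Random Node Features:* Random inputs increase the power of message passing (Sato et al., 2021) and make it universal at a fixed graph size (Abboud et al., 2021). Nerem et al. (2026) prove hierarchies in the number of colors and trials for such networks. Their colors are independent inputs to a network that reads the graph. Our symbols are outputs, and the decoder sees only the symbols of the queried nodes. Our lower bound therefore holds for every architecture.

*Permutation Groups:* Horváth et al. (2015) study which permutation groups are determined by their orbits on $q$-colorings, with alternating groups as the basic obstruction. Lemma 3 shows that $O(\log n)$ colors suffice for every group induced by an $n$-node graph. Liebeck (1983) proved exponential bounds for graphs whose *full* automorphism group is alternating, so the existence of exponential-size gadgets as in Lemma 4 is not new. Jaffke et al. (2020, Section 1.2) record as open whether the alternating group can be *induced* on an invariant set by a graph of polynomial size. They also describe finding explicit groups that need superpolynomial size as a long-standing problem, and prove lower bounds under restrictions on treewidth and degree. Corollary 1 answers both questions for unrestricted graphs.

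*Sources of the Techniques:* Lemma 1 combines the classical description of subgroups of small index with the Unaffected Stabilizer Theorem, much as in Babai (2016). The induction in Lemma 2 is a nonabelian adaptation of the inductive proofs of regularity bounds for FI-modules (Church & Ellenberg, 2017; Gan, 2016), although it uses none of their results. Encoding a block's label in its coloring is familiar from work on distinguishing numbers (e.g., Duyan et al., 2018). Lemma 5 is a simple variant of a construction of von Neumann (1928). The coin in Corollary 2 is the one used by Canonne et al. (2020).

## 6 Conclusions

The equivalence between node embeddings and structural representations does not require unique identifiers. It costs one bit per node for sets and $\log\log n+O(1)$ bits per node for ordered tuples, and both amounts are optimal. The second bound holds because small graphs cannot distinguish even from odd permutations of many interchangeable objects. We leave open the leading constant in $q(n)$, where our bounds are $1$ and $11/3$, and the best trade-off between alphabet size and number of samples.

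# Appendix

## A Preliminaries

We use three known results on permutation groups. The last two depend on the classification of finite simple groups.

**Fact 1** (Dixon & Mortimer, 1996, Theorem 5.2A). *Let $|\Omega|=m\ge9$ and let $r$ be an integer with $1\le r\le m/4$. Every subgroup of $\mathrm{Alt}(\Omega)$ of index less than $\binom mr$ contains $\mathrm{Alt}(\Omega\setminus\Delta)$ for some $\Delta$ with $|\Delta|<r$.*

The exceptional cases of the cited theorem do not occur in this range.

**Fact 2** (Unaffected Stabilizer Theorem; Babai, 2016, Theorem 1.3.1(a)). *Let $K$ be a permutation group on at most $n$ points. Let $\varphi:K\to\mathrm{Sym}(\Lambda)$ be a homomorphism whose image contains $\mathrm{Alt}(\Lambda)$, where $|\Lambda|>\max\{8,2+\log n\}$. Call $x$ unaffected if $\varphi(K_x)\supseteq\mathrm{Alt}(\Lambda)$. Then the image of the pointwise stabilizer of all unaffected points contains $\mathrm{Alt}(\Lambda)$.*

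**Fact 3** (Seress, 1997; Dolfi, 2000; see the introduction of Duyan et al., 2018). *If a primitive group on $\Omega$ does not contain $\mathrm{Alt}(\Omega)$, then some labeling $\Omega\to\{1,2,3,4\}$ is preserved by none of its non-identity elements.*

## B Proofs of Theorems, Lemmas and Corollaries

Each statement is recalled in short form before its proof.

**Lemma 1.** *A large action admits supports $T(x)$ of size at most $s$ with properties 1–3.*

*Proof.* Let $m=|\Omega|>8(s+1)$. The index of $\varphi(H_x)\cap\mathrm{Alt}(\Omega)$ in $\mathrm{Alt}(\Omega)$ is at most
$$|H:H_x|\le n<8^{s+1}\le\binom m{s+1}.$$
By Fact 1, some $\Delta$ with $|\Delta|\le s$ satisfies $\mathrm{Alt}(\Omega\setminus\Delta)\subseteq\varphi(H_x)$.

The sets $\Delta$ with these two properties are closed under intersection. Indeed, the complements of two of them share at least two points, so their alternating groups generate the alternating group of the union. Let $T(x)$ be the smallest such set.

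Property 1 follows from $H_{gx}=gH_xg^{-1}$. Property 2 holds because $\mathrm{Alt}(\Omega\setminus T(x))$ moves every point outside $T(x)$.

For property 3, put $\Lambda=\Omega\setminus F$ and $K=\varphi^{-1}(\mathrm{Alt}(\Lambda))$. Since $\log n<3s+3$, we have $|\Lambda|>4s+8\ge\max\{8,2+\log n\}$. If $x\in V_F$, then $\mathrm{Alt}(\Lambda)\subseteq\varphi(H_x)$, so $\varphi(K_x)=\mathrm{Alt}(\Lambda)$ and $x$ is unaffected. By Fact 2, the pointwise stabilizer of $V_F$ in $K$ maps onto $\mathrm{Alt}(\Lambda)$, which is transitive on $\Lambda$. ∎

**Lemma 2.** *If $\sigma$ agrees with a $\pi|_D$-isomorphism on $S\cap V_D$ whenever $|D|\le4s+2$, then $\sigma$ extends to an automorphism.*

*Proof.* Local isomorphisms can be composed, inverted, and restricted from $V_D$ to $V_{D'}$ for $D'\subseteq D$. Also, $V_D\cap V_{D'}=V_{D\cap D'}$. We write $D-d$ and $D+d$ for removing and adding a point.

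For an $H$-invariant node set $R$ and $J\subseteq\Omega$, define
$$U(J)=R\cup\{x:J\not\subseteq T(x)\}.$$
Thus $U(\emptyset)=R$ and $U(J+e)=U(J)\cup V_{\Omega-e}$. For $J\subseteq D$, let $N(D,J)$ be the group of $\mathrm{id}_D$-isomorphisms that fix $U(J)\cap V_D$ pointwise. We consider two families of statements.

- $\mathrm{Ext}(t,j)$: for every $R$, all $J\subseteq D$ with $|D|=t$ and $|J|=j$, and every $e\in D\setminus J$, each element of $N(D-e,J)$ extends to an element of $N(D,J)$.
- $\mathrm{Swap}(t)$: for every $F$ with $|F|=t-1$ and all distinct $e,d\notin F$, there is an $\alpha$-isomorphism $V_{F+e}\to V_{F+d}$ that fixes $V_F$ pointwise. Here $\alpha$ fixes $F$ pointwise and sends $e$ to $d$.

If $j>s$, then $U(J)$ contains every node, so both groups are trivial and $\mathrm{Ext}(t,j)$ holds. Lemma 1 gives $\mathrm{Swap}(t)$ for $1\le t\le4s+1$.

*Step 1: Gluing.* Fix $R$, sets $J\subseteq D$, an injection $\alpha:D\to\Omega$, and a map $\psi$ from $U(J)\cap V_D$ to the nodes. For $D'\subseteq D$, a *solution on $D'$* is an $\alpha|_{D'}$-isomorphism that agrees with $\psi$ on $U(J)\cap V_{D'}$.

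> **Claim.** Suppose that $|D\setminus J|\ge2s+1$, that $\mathrm{Ext}(|D|-1,j')$ holds for all $j'\ge|J|$, and that there is a solution on $D-d$ for every $d\in D\setminus J$. Then there is a solution on $D$.

List $D\setminus J=\{d_1,\dots,d_r\}$ and put $D_i=D-d_i$. We construct solutions $u_i$ on $D_i$ that agree pairwise on their common domains.

Suppose $u_1,\dots,u_{i-1}$ have been constructed, and take any solution $u$ on $D_i$. We correct $u$ for $l=1,\dots,i-1$ in turn. Assume it already agrees with $u_1,\dots,u_{l-1}$, and set
$$J'=J\cup\{d_1,\dots,d_{l-1}\},\qquad\gamma=u^{-1}u_l\ \text{ on }V_{D_i-d_l}.$$
Then $\gamma$ is an $\mathrm{id}_{D_i-d_l}$-isomorphism. Let $x\in U(J')\cap V_{D_i-d_l}$. If $x\in U(J)$, then $ux=\psi(x)=u_lx$. Otherwise $d_p\notin T(x)$ for some $p<l$, and then $ux=u_px=u_lx$. Hence $\gamma\in N(D_i-d_l,J')$.

By $\mathrm{Ext}(|D|-1,|J'|)$, the map $\gamma$ extends to some $\hat\gamma\in N(D_i,J')$. Replace $u$ by $u\hat\gamma$. The new map agrees with $u_l$. It is unchanged on $U(J')$, so it is still a solution and still agrees with $u_1,\dots,u_{l-1}$. After the last correction, set $u_i=u$.

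The union of $u_1,\dots,u_r$ is a well-defined map. For any $x,x'\in V_D$ we have $|T(x)\cup T(x')|\le2s<r$, so $x$ and $x'$ lie in a common $V_{D_i}$. The union is therefore defined on all of $V_D$, is injective, and preserves the attributes of nodes and pairs. It is onto $V_{\alpha(D)}$, because each node there lies in some $V_{\alpha(D_i)}$. The conditions on supports, orbits and $\psi$ are inherited from the $u_i$. This proves the Claim.

*Step 2: For every $t\ge1$, $\mathrm{Swap}(t)$ holds, and $\mathrm{Ext}(t,j)$ holds whenever $t+j\ge4s+2$.* We use induction on $t$, noting that $\mathrm{Ext}(0,j)$ is vacuous.

For $\mathrm{Swap}(t)$ we may assume $t\ge4s+2$. Apply the Claim with $R=\emptyset$, $D=F+e$, $J=\{e\}$, the map $\alpha$ from the statement, and $\psi$ the identity on $U(J)\cap V_D=V_F$. The required solutions on smaller sets come from $\mathrm{Swap}(t-1)$. Moreover, $|D\setminus J|=t-1\ge2s+1$, and $\mathrm{Ext}(t-1,j')$ holds for all $j'\ge1$ by induction. The Claim gives $\mathrm{Swap}(t)$.

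For $\mathrm{Ext}(t,j)$ we may assume $j\le s$. Let $u\in N(D-e,J)$. On
$$U(J+e)\cap V_D=(U(J)\cap V_D)\cup V_{D-e},$$
define $\psi$ to be the identity on the first set and $u$ on the second. The two definitions agree on the intersection. We apply the Claim with $\alpha=\mathrm{id}_D$ and with $J+e$ in place of $J$. We have
$$|D\setminus(J+e)|=t-j-1\ge4s+1-2j\ge2s+1,$$
and $\mathrm{Ext}(t-1,j')$ holds for all $j'\ge j+1$ by induction.

It remains to find a solution on $D-d$ for each $d\in D\setminus(J+e)$. Put $F=D\setminus\{e,d\}$, and let $w:V_{F+e}\to V_{F+d}$ be given by $\mathrm{Swap}(t-1)$. Since $F+e=D-d$ and $F+d=D-e$, the map $w^{-1}uw$ is an $\mathrm{id}_{D-d}$-isomorphism. It has two further properties.

- It equals $u$ on $V_F$, because $u$ preserves $V_F$ and $w$ fixes $V_F$ pointwise.
- It fixes $U(J)\cap V_{D-d}$ pointwise. Indeed, $R$ is $H$-invariant and $J\subseteq F$, so $w$ maps this set into $U(J)$, where $u$ is the identity.

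So $w^{-1}uw$ is a solution on $D-d$. The Claim yields a solution on $D$, which lies in $N(D,J)$ and extends $u$.

*Step 3: Conclusion.* Take $R=S$, $J=\emptyset$, $\alpha=\pi$ and $\psi=\sigma$. By hypothesis, there is a solution on every $D$ with $|D|\le4s+2$. If $|D|\ge4s+3$, Step 2 gives $\mathrm{Ext}(|D|-1,j')$ for all $j'\ge0$. The Claim and induction on $|D|$ then give a solution on every $D$. A solution on $\Omega$ is an automorphism of $G$ that extends $\sigma$. ∎

**Lemma 3.** *If every admissible $c$ satisfies $c\circ g=c\circ\sigma$ on $S$ for some $g\in H$, then $\sigma$ extends to an automorphism.*

*Proof.* Fix $n$. Among graphs with at most $n$ nodes and any number of attributes, take a counterexample $(G,S,\sigma)$ that minimizes $\sum_{x\in S}|Hx|$. Replacing $\sigma$ by $\sigma g^{-1}$, with $g\in H$, gives another such counterexample.

Given $S_1,S_2\subseteq S$, apply the hypothesis to the four-coloring that records membership in $\sigma S_1$ and $\sigma S_2$. This shows that
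$$\text{some }g\in H\text{ satisfies }gS_1=\sigma S_1\text{ and }gS_2=\sigma S_2.\tag{1}$$
In particular, $\sigma$ preserves each $H$-orbit in $S$. Since $\sigma$ is not the identity, some orbit $O\subseteq S$ has at least two nodes.

Let $\Omega$ be a coarsest $H$-invariant partition of $O$ into at least two blocks, which may be singletons. The action $\varphi:H\to\mathrm{Sym}(\Omega)$ is primitive, and each block has size at most $|O|/2$. By (1), $\sigma$ induces a permutation $\pi$ of $\Omega$.

*Step 1: A smaller instance.* We show that, after replacing $\sigma$ as above, there are a labeling $\ell:\Omega\to\{1,\dots,q_0\}$, a set $D\subseteq\Omega$, and a graph $G'$ on a subset $W$ of the nodes with the following properties. Write $K=\{g\in H:\ell\circ\varphi(g)=\ell\}$ and $S'=S\cap W$.

- (i) $\ell\circ\pi=\ell$. Both $\pi$ and $\varphi(K)$ fix each block in $D$, and every block that meets $W$ is in $D$.
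- (ii) Every $g\in K$ restricts to an automorphism of $G'$.
- (iii) Each orbit of $\mathrm{Aut}(G')$ lies in an $H$-orbit, and each one inside $O$ lies in a block.
- (iv) $\sigma$ permutes $S'$, and $\sigma|_{S'}$ does not extend to an automorphism of $G'$.

*Case A: $\varphi$ is not large.* There is a labeling $\ell$ with at most $q_0$ values that only the identity of $\varphi(H)$ preserves. If $|\Omega|\le q_0$, take $\ell$ injective, and otherwise use Fact 3.

Color each node of $O$ by the label of its block, and color $S\setminus O$ by $1$. The hypothesis gives $g$ with $\ell\circ\varphi(g)=\ell\circ\pi$. After replacing $\sigma$ by $\sigma g^{-1}$, we have $\ell\circ\pi=\ell$.

For a block $B$, let $\ell_B$ be $\ell$ with its value at $B$ changed to $q_0+1$. The corresponding coloring is admissible because $|O|\ge2$. So $\ell_B\circ\varphi(g)=\ell_B\circ\pi$ for some $g\in H$. Since $\ell$ is a function of $\ell_B$, we get $\ell\circ\varphi(g)=\ell\circ\pi=\ell$, and thus $\varphi(g)=1$. Hence $\ell_B\circ\pi=\ell_B$, which gives $\pi B=B$. Therefore $\pi=1$.

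Take $D=\Omega$ and let $W$ consist of all nodes. Let $G'$ be $G$ with extra node attributes that record each node's $H$-orbit and, on $O$, its block. Then $\mathrm{Aut}(G')=K=\ker\varphi$, and (i)–(iv) hold.

*Case B: $\varphi$ is large.* Take the supports from Lemma 1. For $x\in S$ and $B\in\Omega$, (1) gives $g$ with $gx=\sigma x$ and $gB=\pi B$. So $B\in T(x)$ if and only if $\pi B\in T(\sigma x)$. That is,
$$T(\sigma x)=\pi T(x)\qquad(x\in S).\tag{2}$$

By Lemma 2, there is a set $D_0$ with $|D_0|\le4s+2$ such that no $\pi|_{D_0}$-isomorphism agrees with $\sigma$ on $S\cap V_{D_0}$. Since $|D_0|\le|\Omega|-2$, some $g\in H$ has $\varphi(g)=\pi$ on $D_0$. Put $D=\pi D_0$. No $\mathrm{id}_D$-isomorphism $u$ agrees with $\sigma g^{-1}$ on $S\cap V_D$, since $ug$ would contradict the choice of $D_0$. Replace $\sigma$ by $\sigma g^{-1}$. Now $\pi$ fixes $D$ pointwise, and (2) still holds.

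Let $\ell$ give distinct labels to the blocks in $D$ and one further label to all other blocks. This uses at most $4s+3\le q_0$ labels, and $K$ consists of the elements that fix each block in $D$.

Let $W=V_D$. Let $G'$ be the induced subgraph on $W$, with extra attributes that record $T(x)$, the $H$-orbit of $x$ and, on $O$, the block of $x$. If $x$ lies in a block $B$, then $\varphi(H_x)$ fixes $B$, so $B\in T(x)$ by Lemma 1. Hence every block that meets $W$ is in $D$, and (i) holds. Property (ii) follows from (i) and the equivariance of $T$. Property (iii) holds by construction. Finally, $\sigma$ permutes $S'$ by (2), and every automorphism of $G'$ is an $\mathrm{id}_D$-isomorphism. This gives (iv).

*Step 2: Lifting a coloring.* Put $H'=\mathrm{Aut}(G')$. By (iii), $S'$ is $H'$-invariant and
$$\sum_{x\in S'}|H'x|<\sum_{x\in S}|Hx|.$$
By minimality and (iv), there is a coloring $c'$ of $S'$, admissible for $H'$, such that
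$$c'\circ g'\ne c'\circ\sigma\ \text{ as functions on }S',\qquad\text{for all }g'\in H'.\tag{3}$$
Extend $c'$ by the value $1$ on $S\setminus S'$.

Let $Q=q_0+\lfloor\log|O|\rfloor$. On each block $B$, the values of $c'$ are at most $q_0+\lfloor\log|B|\rfloor\le Q-1$. Arrange $1,\dots,Q$ in a cycle, and let $I_B$ be the cyclic interval of length $|c'(B)|$ that starts at $\ell(B)$. This interval is nonempty and proper, so the set $I_B$ determines $\ell(B)$.

Choose a bijection $\iota_B:c'(B)\to I_B$ for each block. Define $c=\iota_B\circ c'$ on $B$, and $c=c'$ on $S\setminus O$. By (iii) and the choice of $Q$, the coloring $c$ is admissible for $H$. So $c\circ g=c\circ\sigma$ for some $g\in H$.

For each block $B$, the blocks $gB$ and $\pi B$ then carry the same set of colors. Hence $\ell(gB)=\ell(\pi B)=\ell(B)$, and $g\in K$. By (ii), $g$ restricts to an element of $H'$.

Let $x\in S'$. If $x\notin O$, then $c'(gx)=c(gx)=c(\sigma x)=c'(\sigma x)$. If $x$ lies in a block $B$, then $gx,\sigma x\in B$ by (i), and the injectivity of $\iota_B$ gives $c'(gx)=c'(\sigma x)$. This contradicts (3). ∎

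**Theorem 1.** *Non-isomorphic $k$-tuples are separated by a word over $\{1,\dots,\min(k,\kappa(n))\}$.*

*Proof.* If $k\le\kappa(n)$, take $y=(1,\dots,k)$. Otherwise, we may assume that $y=(1,\dots,1)$ fails. After replacing $(b,G')$ by an isomorphic copy, we then have $G'=G$, and $a$ and $b$ list the same set $S$.

Mark $S$ by a new node attribute, and let $H$ be the automorphism group of the marked graph. The permutation $\sigma:a_i\mapsto b_i$ of $S$ does not extend to an element of $H$. By Lemma 3, there is $c:S\to\{1,\dots,\kappa(n)\}$ such that $c\circ g\ne c\circ\sigma$ for all $g\in H$.

Put $y_i=c(b_i)$. An isomorphism $g$ from $G[a\mapsto y]$ to $G[b\mapsto y]$ would lie in $H$ and satisfy $c(ga_i)=y_i=c(\sigma a_i)$ for all $i$. So no such isomorphism exists. ∎

**Lemma 4.** *A connected simple graph on $2^{m+1}-m-1$ nodes induces exactly $\mathrm{Alt}(m)$ on $m$ of its nodes.*

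*Proof.* Consider words of distinct letters from $\{1,\dots,m\}$. Identify two words if they differ by an even permutation of positions. The classes $[v_1\cdots v_j]$ of words of length $j$ form *level $j$*, for $1\le j\le m$. Build a graph on these classes as follows.

- For every word of length $j\ge2$, join $[v_1\cdots v_j]$ to $[v_1\cdots v_{j-1}]$.
- Join $[uv]$ to $[vu]$ for all $u\ne v$.
- Delete the class $[2\,1\,3\cdots m]$, so that level $m$ contains only $[1\,2\cdots m]$.
- Add an apex joined to all of level 1, and a leaf joined to the apex.

Each set of at least two letters carries two classes. The number of nodes is therefore $m+2(2^m-m-1)-1+2=2^{m+1}-m-1$. Even permutations of the letters act as automorphisms.

Conversely, the leaf is the only node of degree one, and level $j$ consists of the nodes at distance $j+1$ from it. So an automorphism $g$ preserves the levels. Let $\tau$ be its action on level 1.

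The node $[uv]$ is the only level-2 neighbor of $[u]$ whose own level-2 neighbor is adjacent to $[v]$. Hence $g$ acts as $\tau$ on level 2.

For $j\ge3$, every letter of a class occurs last in some representative, so the lower neighbors of a class determine its set of letters. The two classes on that set have no common lower neighbor, because $[w]=[w']$ implies $[wv]=[w'v]$. Thus a class is determined by its lower neighbors. By induction, $g$ acts as $\tau$ on all levels below $m$.

Since $g$ fixes $[1\cdots m]$, the classes $[1\cdots m]$ and $[\tau(1)\cdots\tau(m)]$ had the same lower neighbors before the deletion. They are therefore equal, and $\tau$ is even. ∎

**Corollary 1.** *Inducing exactly $\mathrm{Alt}(m)$ requires $n\ge2^{3m/8-3}$.*

*Proof.* Let $\Omega$ be the invariant set, and suppose $m>q_0$. Restriction to $\Omega$ is then a large action. Let $\sigma=\pi$ be an odd permutation of $S=\Omega$.

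If $|D|\le4s+2$, some $g\in H$ agrees with $\pi$ on $D$. Its restriction to $V_D$ is a $\pi|_D$-isomorphism. It agrees with $\sigma$ on $S\cap V_D$, since property 2 of Lemma 1 gives $S\cap V_D\subseteq D$. By Lemma 2, $\sigma$ extends to an automorphism, which is a contradiction. Hence $m\le q_0\le\frac83\log n+8$. ∎

**Lemma 5.** *There is a Borel weight $h$ with rationally independent values.*

*Proof.* Choose a Borel injection $(G,z)\mapsto\xi\in\{0,1\}^{\mathbb N}$. Let $t_j(\xi)$ be the integer with binary expansion $1\xi_1\cdots\xi_j$, and set
$$h(G,z)=\sum_{j\ge1}2^{-t_j(\xi)!}\in(0,1).$$
Distinct sequences share only finitely many prefixes. A nontrivial integer combination of values at distinct arguments therefore has the form $\sum_t c_t2^{-t!}$, where the integers $c_t$ are bounded and infinitely many are nonzero.

Suppose this sum is zero. Then the integer $2^{N!}\sum_{t\le N}c_t2^{-t!}$ equals $-2^{N!}\sum_{t>N}c_t2^{-t!}$, which tends to zero as $N\to\infty$. So all sufficiently late partial sums vanish. This gives $c_t=0$ for all large $t$, a contradiction. ∎

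**Theorem 2.** *(a) One bit suffices for sets. (b) For $k$-tuples, $1+\min(k,\kappa(n))$ symbols suffice. (c) For $2\le k\le\log n-2$, $k$ symbols do not suffice.*

*Proof.* For $z\ne0$,
$$p(z\mid G)=\frac1{q^n\,n!}\sum_\pi h(\pi G,\pi z).$$
This expression is Borel, and it is unchanged when $G$ and $z$ are relabeled together. The remaining mass is on the zero coloring, so $Z^{(q)}$ is a node embedding.

Let $f$ be an integer-valued decoder with $f(0,\dots,0)=0$. Substituting $G_0=\pi G$ and $z'=\pi z$ gives the finite sum
$$q^n\,n!\;\mathbb E[f(Z_a)\mid G]=\sum_{G_0,z'}C_{a,G}(G_0,z')\,h(G_0,z'),\qquad C_{a,G}(G_0,z')=\sum_{\pi:\,\pi G=G_0}f(z'_{\pi a}).\tag{4}$$
By Lemma 5, two such expectations are equal only if all their integer coefficients are equal.

*(a)* For the product decoder, the coefficient of $h(G_0,z')$ counts the permutations $\pi$ with $\pi G=G_0$ and $z'\equiv1$ on $\pi S$. Suppose $\Gamma^\star(S,G)=\Gamma^\star(S',G')$, where without loss of generality $|S'|\ge|S|$. Take $G_0=G$ and let $z'$ be the indicator of $S$. The coefficient for $(S,G)$ is positive, so the one for $(S',G')$ is positive too. Thus some $\pi$ has $\pi G'=G$ and $\pi S'\subseteq S$. Comparing sizes gives $\pi S'=S$, so $\Gamma^\star$ is most-expressive.

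The lexicographically least members of the $\cong$-classes form a Borel set on which $\Gamma^\star$ is injective. By the Lusin–Souslin theorem, an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse. Composing this inverse with a given structural representation, and extending by zero, yields $\rho$.

*(b)* Number the words $y\in\{1,\dots,q-1\}^k$ by distinct nonnegative integers $\nu(y)$. Set $f(y)=(n!+1)^{\nu(y)}$ on these words, and $f=0$ on words that contain a zero. Each coefficient in (4) is a sum of at most $n!$ terms. In base $n!+1$, its digit in position $\nu(y)$ therefore counts the $\pi$ with $\pi G=G_0$ and $z'_{\pi a}=y$.

Suppose $(a,G)$ and $(b,G')$ have the same expectation, and fix $y\in\{1,\dots,q-1\}^k$. Take $G_0=G$ and let $z'$ be the coloring of $G[a\mapsto y]$. The digit in position $\nu(y)$ is positive for $(a,G)$, and hence for $(b,G')$. So some $\pi$ has $\pi G'=G$ and $z'_{\pi b}=y$. Since $z'$ has exactly $k$ nonzero entries, $\pi$ is an isomorphism from $G'[b\mapsto y]$ to $G[a\mapsto y]$. This holds for every $y$, so Theorem 1 gives $(a,G)\cong(b,G')$.

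*(c)* Put $m=k+1$, so that $2^{m+1}\le n$. Pad the graph of Lemma 4 to $n$ nodes with isolated nodes, and call its distinguished nodes $1,\dots,m$. Let $a=(1,\dots,k)$, $\theta=(1\;2)$ and $b=\theta a$. An automorphism taking $a$ to $b$ would induce the odd permutation $\theta$ on $\{1,\dots,m\}$. So $a$ and $b$ are not isomorphic.

Let $Z$ use at most $k$ symbols, and let $g$ be uniform in $\mathrm{Alt}(m)$ and independent of $Z$. By equivariance, $Z_{ga}$ has the law of $Z_a$, and $Z_{gb}$ has the law of $Z_b$.

Condition on $Z=z$. Two of the $m$ distinguished nodes share a symbol; let $\tau$ be their transposition. Then $z_{gb}=z_{\tau g\theta a}$, and $\tau g\theta$ is again uniform in $\mathrm{Alt}(m)$. So $z_{gb}$ and $z_{ga}$ have the same law. Averaging over $z$ proves (c).

Parts (b) and (c) give $q(n,k)=k+1$ for $2\le k\le\log n-2$. For $k=1$, two symbols suffice by (b), while one symbol gives a constant representation. Taking $k=\lfloor\log n\rfloor-2$ in (c) gives the lower bound on $q(n)$. Taking $q=\kappa(n)+1$ in (b) gives the upper bound, since $Z^{(q)}$ does not depend on $k$. ∎

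**Corollary 2.** *For attributes in a fixed finite set, sampling takes expected polynomial time.*

*Proof.* Write $(G,z)$ injectively as a binary string of a fixed length $L=O(n^2+n\log q)$. Let $r(G,z)\in[0,1)$ be the number with these binary digits, and use $h=\exp(-r)$ in Definition 7. The values of $h$ are distinct integer powers of the transcendental number $\exp(-2^{-L})$. They are therefore linearly independent over $\mathbb Q$, and the proofs of (a) and (b) apply unchanged.

To accept with probability $\exp(-r)$, toss independent coins with success probabilities $r/1,r/2,r/3,\dots$ until the first failure, and let $I$ be its index. Then $\Pr(I>j)=r^j/j!$. It follows that $\Pr(I\text{ is odd})=\exp(-r)$ and $\mathbb E[I]=\exp(r)<3$. Accept when $I$ is odd. These rational coins, the uniform coloring and the uniform permutation can all be generated exactly from fair bits in expected polynomial time. ∎
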